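\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\Step}[1]{\par\medskip\noindent\textbf{#1}\quad}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\P{\mathrm{pr}}
\def\bR{\mathbb{R}}
\def\cB{\mathcal{B}}
\def\cD{\mathcal{D}}
\def\cF{\mathcal{F}}
\def\cK{\mathcal{K}}
\def\cR{\mathcal{R}}
\def\tX{\tilde X}

\title{The Detection Boundary of Agent-X Importance\\ and the Optimal Agent under Gaussian Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agent-X importance is the loss of predictiveness caused by replacing a covariate with an agent, such as a constant. In linear models it escapes the factor $1-\rho^2$ by which leave-one-covariate-out importance shrinks, where $\rho$ is the multiple correlation with the other covariates. We show that in nonparametric regression this factor returns as an exponent of the sample size. For Gaussian covariates of fixed dimension $d$, Gaussian noise and H\"older smoothness $s>d/4$, we determine the minimax detection boundary of a constant agent up to constant factors. It equals $n^{-\min\{1-\rho^2,\,4s/(4s+d+1)\}+o(1)}$. We then optimize over all agents generated from the other covariates by a prespecified rule. If the coefficient vector of the covariate on the others is only known to lie in a compact set, the best exponent depends on that set through its diameter alone. It is attained by a midrange agent, which can improve polynomially on every linear imputation. For false discovery rate (FDR) control in high dimensions, we obtain matching exponents when the precision matrix is sparse and the regression function is sparse and sufficiently smooth. With autoregressive correlation $0.6$, there are importances polynomially larger than $(\log p/n)^{1/2}$ that no procedure with FDR level $\alpha$ discovers with probability above $\alpha+o(1)$.
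\end{abstract}

\section{Introduction}

A common way to interpret a complex prediction model is to overwrite one of its inputs and record how much the predictions deteriorate. This requires no refitting, which makes it attractive for selecting among many covariates. For such a measure to guide discovery, one needs to know how large it must be before the data can reveal that the covariate matters.

Suppose that $Y=f(X)+\varepsilon$, where $X=(X_1,W)$ and $X_1$ is the covariate under study. The leave-one-covariate-out (LOCO) importance \cite{Lei,Williamson} compares $f$ with the best predictor based on $W$. Model-X methods \cite{Candes} resample $X_1$ using the covariate distribution. Wen, Ren and Zou \cite{WRZ} avoid both refitting and modeling that distribution. They replace $X_1$ by an \emph{agent} $\tX$, typically a constant $c$. Under squared loss their \emph{agent-X importance} is
\begin{equation}\label{eq:psi}
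\psi(f)=E\{f(X_1,W)-f(\tX,W)\}^2 .
\end{equation}
Their selection procedure, MAS, controls the false discovery rate (FDR) asymptotically. Its theory assumes that each of the $p$ importances is estimated at the rate $n^{-1/2}$, and treats importances of larger order than $(\log p/n)^{1/2}$ as strong signals.

They also observe an advantage under dependence. For standardized Gaussian covariates with correlation $\rho$, a linear effect of unit slope has LOCO importance $1-\rho^2$, whereas its agent-X importance is $1+c^2$. They ask how far this persists for nonlinear regression functions, and what it implies for estimation and selection. They choose the agent by a heuristic trade-off supported by simulations.

It is well understood that overwriting a dependent covariate forces \emph{extrapolation}. Hooker et al.\ \cite{Hooker} demonstrated this for permutation importance, and Verdinelli and Wasserman \cite{VW} identified it as the obstacle to estimating decorrelated importance. In causal inference, poor overlap is known to slow the estimation of linear functionals \cite{KhanTamer,Mou,Dorn}. Chen and Gao \cite{ChenGao} found the estimation rates for integrals over submanifolds, such as the hyperplane $\{x_1=c\}$, when the covariate density is bounded below.

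The closest rate calculations concern \emph{covariate shift} \cite{Kpotufe}. Zamolodtchikov \cite{Zamo} showed that the exponent for regression is the smaller of a smoothness exponent and an integrability index of the source density. That result is for smoothness at most one and for targets with a density, under a local mass condition that excludes Gaussian laws. Hou and Xia \cite{HouXia} developed tests under covariate shift when the density ratio exists and satisfies moment conditions. A constant agent has no density ratio. Without a shift, the classical squared separation rate for testing is $n^{-4s/(4s+d)}$ \cite{Ingster,Lundborg}. To our knowledge, neither the detection boundary of \eqref{eq:psi} nor the best possible agent has been determined.

\subsection{Main ideas and contributions}

We solve both problems for Gaussian covariates, Gaussian noise and H\"older regression functions. The first two results take the dimension $d$ fixed and the smoothness $s>d/4$.

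\begin{itemize}
\item[1.] \emph{Constant agents.} We find the smallest uniformly detectable importance up to constant factors, including the critical cases. Its exponent is $\min\{1-\rho^2,4s/(4s+d+1)\}$, where $\rho$ is the multiple correlation of $X_1$ with $W$. Thus the signal level $n^{-1/2}$ can be lowered polynomially if $\rho^2<1/2$ and $s>(d+1)/4$. If $\rho^2>1/2$, no test reaches that level, however large $s$ is.

\item[2.] \emph{The optimal agent.} Suppose that $X_1\mid W\sim N(b^\T W,\tau^2)$ and that $b$ is only known to lie in a compact set of diameter $2\Delta$. Among all agents generated from $W$ by a prespecified rule, the best exponent is
\[
\min\Big\{\frac{\tau^2}{\tau^2+\Delta^2},\ \frac{4s}{4s+d}\Big\}.
\]
It is attained by a slightly randomized midrange of the plausible imputations $b^\T W$. Linear imputations are limited by the circumradius of the set, which can exceed $\Delta$. Our bounds match up to constants for polytopes and centrally symmetric sets, and up to a power of $\log n$ in general.

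\item[3.] \emph{FDR control in high dimensions.} For sparse, sufficiently smooth regression functions and sparse precision matrices, the selection exponent of a covariate is the reciprocal of its variance inflation factor. For the autoregressive covariance in the simulations of \cite{WRZ}, it is $8/17<1/2$ at every interior coordinate.
\end{itemize}

Section~\ref{sec:method} defines the problem, the midrange agent and a test that does not use the covariate distribution. Section~\ref{sec:theory} gives the detection boundaries, and Section~\ref{sec:fdr} treats FDR control. All proofs are in the appendices.

\section{Detection with Agent-X Importance}\label{sec:method}

\subsection{Agents and detection boundaries}

Let $\cF=\cF_d(s,L)$ be the following H\"older ball on $\bR^d$. All partial derivatives of order less than $s$, including the function itself, are bounded by $L$. Those of order $\lceil s\rceil-1$ are H\"older continuous with exponent $s-\lceil s\rceil+1$ and constant $L$. Let $\cF_0$ consist of the members of $\cF$ that do not depend on the first coordinate.

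\begin{assumption}[Regression]\label{as:reg}
The observations are independent copies of $(X,Y)$, where $Y=f(X)+\varepsilon$, $f\in\cF$, and $\varepsilon\sim N(0,1)$ is independent of $X=(X_1,W)$. The quantities $d\ge2$, $s>d/4$ and $L>0$ are fixed and known.
\end{assumption}

\begin{assumption}[Covariates]\label{as:cov}
$W\sim N(0,I_{d-1})$ and $X_1\mid W\sim N(b^\T W,\tau^2)$, with $\tau>0$ fixed.
\end{assumption}

We write $P_b$ for this law of $X$ and $p_b$ for its density. Every centered nondegenerate Gaussian law takes this form after a linear change of $W$. Such a change affects only the constants in our bounds.

An \emph{agent} is a variable $\tX$ drawn from a prespecified Markov kernel given $X$, independently of $\varepsilon$. We call it \emph{admissible} if the kernel depends on $W$ only. Constants and independent copies of $X_1$ are admissible. Admissibility is the requirement of \cite{WRZ} that $\tX$ and $Y$ be independent given $W$, imposed for every $f\in\cF$. To see that it is necessary, take $f$ strictly increasing in $x_1$ and divide out the characteristic function of $\varepsilon$.

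Fix $\epsilon\in(0,1)$. The \emph{detection boundary} $r_n(\tX,b)$ is the infimum of those $r>0$ for which some test $T$, based on $n$ observations, satisfies
\[
\sup_{f\in\cF_0}E_f(T)+\sup_{f\in\cF:\ \psi(f)\ge r}E_f(1-T)\le\epsilon .
\]
The test may be randomized and may know $b$. The boundary is therefore the weakest condition on the size of $\psi$ under which any method can guarantee power.

\subsection{The midrange agent}

Suppose that the agent must be chosen knowing only that $b$ lies in a nonempty compact set $\cB\subset\bR^{d-1}$. A singleton corresponds to the Model-X setting. A sphere centered at the origin describes an analyst who knows the strength of the dependence but not its direction. Define
\begin{equation}\label{eq:mid}
\tX^{\rm mid}=m(W)+\frac{\xi}{1+|W|},\qquad
m(w)=\frac12\Big(\max_{b\in\cB}b^\T w+\min_{b\in\cB}b^\T w\Big),
\end{equation}
where $\xi$ is an independent uniform variable on $[-1,1]$ and $|\cdot|$ is the Euclidean norm. For each $w$, the value $m(w)$ minimizes the largest distance to a plausible conditional mean. The random term keeps the agent from concentrating on a hypersurface. It shrinks with $|W|$ so that it does not push the agent further from the data in the tails. If $\cB=-\cB$, then $m=0$, and \eqref{eq:mid} does not depend on $\cB$.

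\subsection{A test that does not use the covariate distribution}

In describing and analyzing the test we take the sample size to be $3n$. This changes none of our rates. Split the data into folds $\cD_1,\cD_2,\cD_3$ of size $n$, and draw an agent for each observation in $\cD_3$. Let $\delta_f\in\bR^n$ list the values of $n^{-1/2}\{f(X_1,W)-f(\tX,W)\}$ on $\cD_3$. For $k=1,2$, let $f^{(k)}$ and $Y^{(k)}$ list the values of $f(X)$ and $Y$ on $\cD_k$. Write $\|\cdot\|_F$ for the Frobenius norm.

\begin{enumerate}
\item For $k=1,2$, use the covariates and agents to choose an $n\times n$ matrix $A_k$ that minimizes, to within $1/n$, the convex criterion
\[
R_k(A)=\sup_{f\in\cF}|Af^{(k)}-\delta_f|^2+\|AA^\T\|_F .
\]
\item Set $\hat\psi=\langle A_1Y^{(1)},A_2Y^{(2)}\rangle$ and $\hat r=n^{-1}+\max_k R_k(A_k)$.
\item Reject at level $\alpha$ if $\hat\psi\ge2\hat r/\sqrt\alpha$.
\end{enumerate}

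Optimizing linear weights against the worst-case bias, given the design, is an idea from \cite{Donoho,AK}. The Frobenius norm appears here because $\hat\psi$ is quadratic in the responses.

To describe the power, let $\mathbf X$ be a sample of size $n$ from the covariate law $P$, and let $\mathbf Z$ be an independent sample of size $n$ from a law $Q$ on $\bR^d$. Put
\begin{equation}\label{eq:R}
\cR_n(Q)=E\inf_A\Big\{\sup_{f\in\cF}|Af(\mathbf X)-n^{-1/2}f(\mathbf Z)|^2+\|AA^\T\|_F\Big\}.
\end{equation}

\begin{proposition}\label{prop:test}
Suppose that Assumption~\ref{as:reg} holds. For any covariate law $P$ and any agent, the test has level $\alpha$ on $\cF_0$. If $Q$ is the law of $(\tX,W)$, its power is at least $1-\alpha$ whenever
\[
\psi(f)\ge C\{n^{-1}+\cR_n(P)+\cR_n(Q)\},
\]
where $C$ depends only on $\alpha$ and $L$.
\end{proposition}

This one test attains every upper bound in the next section.

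\section{Theoretical Results}\label{sec:theory}

The symbols $\lesssim$ and $\asymp$ denote bounds that hold for all large $n$ with constants independent of $n$. Define
\[
\gamma_0=\frac{4s}{4s+d+1},\qquad \gamma_1=\frac{4s}{4s+d},\qquad
\Lambda_n(\kappa)=n^{-\kappa}(\log n)^{\{\kappa(4s+d+2)-4s-2\}/4}.
\]

\subsection{Constant agents}

\begin{theorem}\label{thm:const}
Suppose that Assumptions~\ref{as:reg}--\ref{as:cov} hold with $|b|=\rho\in(0,1)$ and $\tau^2=\kappa=1-\rho^2$, so that $X_1$ is standardized. For a fixed constant agent $\tX=c$,
\[
r_n(c,b)\asymp
\begin{cases}
n^{-\gamma_0}, & \kappa>\gamma_0,\\
n^{-\gamma_0}(\log n)^{(2-\gamma_0)/4}, & \kappa=\gamma_0,\ c=0,\\
n^{-\gamma_0}\exp\{\rho|c|\sqrt{2\kappa\log n}\}, & \kappa=\gamma_0,\ c\ne0,\\
\Lambda_n(\kappa)\exp\{\rho|c|\sqrt{2\kappa\log n}\}, & \kappa<\gamma_0.
\end{cases}
\]
\end{theorem}

The exponent $\kappa$ has a simple explanation. Let $U=b^\T W/\rho$. Given $X_1=c$, the variance of $U$ is $\kappa$, so observations near the hyperplane $\{x_1=c\}$ reach only $|U|\approx\sqrt{2\kappa\log n}$. The importance evaluates $f$ on this hyperplane with $U$ standard normal. It therefore gives weight $n^{-\kappa+o(1)}$ to a region without data.

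\begin{remark}
Wen et al.\ \cite{WRZ} recommend $c=z_{0.95}$, the $0.95$ normal quantile. Relative to $c=0$, this multiplies the importance of a linear effect by the constant $1+c^2$. When $\kappa<\gamma_0$, it multiplies the detection boundary by a factor that exceeds every power of $\log n$. Each boundary is expressed in the importance of its own agent. Changing the agent does not change the data; it changes what a given value of $\psi$ guarantees.
\end{remark}

\subsection{The best admissible agent}

For $\kappa\in(0,1]$, let
\[
r_n^*(\kappa)=
\begin{cases}
n^{-\gamma_1}, & \kappa>\gamma_1,\\
n^{-\gamma_1}\sqrt{\log n}, & \kappa=\gamma_1,\\
\Lambda_n(\kappa), & \kappa<\gamma_1.
\end{cases}
\]

\begin{theorem}\label{thm:opt}
Suppose that Assumptions~\ref{as:reg}--\ref{as:cov} hold. Let $\cB$ be a fixed nonempty compact set of diameter $2\Delta$, and put $\kappa=\tau^2/(\tau^2+\Delta^2)$.
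\begin{itemize}
\item[(a)] With the infimum over all admissible agents, which may depend on $n$ and $\cB$,
\[
\inf_{\tX}\ \sup_{b\in\cB}r_n(\tX,b)\gtrsim r_n^*(\kappa).
\]
\item[(b)] The midrange agent satisfies $\sup_{b\in\cB}r_n(\tX^{\rm mid},b)\lesssim r_n^*(\kappa)(\log n)^{(d-2)/2}$. The last factor can be omitted if $\kappa>\gamma_1$, or if the convex hull of $\cB$ is a polytope or is centrally symmetric.
\item[(c)] Let $\tX=\bar b^\T W+\zeta$, where $\bar b$ is fixed and $\zeta$ is any variable independent of $(X,\varepsilon)$. For every fixed $b$,
\[
r_n(\tX,b)\gtrsim r_n^*\{\tau^2/(\tau^2+|b-\bar b|^2)\}.
\]
\end{itemize}
\end{theorem}

In the setting of Theorem~\ref{thm:const}, take $\cB=\{b,-b\}$. Part (a) shows that not knowing the sign of the correlation already caps the exponent at $1-\rho^2$, for every admissible agent. If $1-\rho^2<\gamma_0$, the constant $c=0$ is optimal up to a constant factor, and no other fixed constant is.

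The theorem also quantifies how much Model-X knowledge is needed. The rate $n^{-\gamma_1}$ available when $b$ is known remains attainable exactly when $\Delta<\tau\sqrt{d/(4s)}$. A boundary polynomially below $n^{-1/2}$ is attainable exactly when $\Delta<\tau$. Neither condition requires $\Delta$ to shrink with $n$.

\begin{remark}
Part (c) covers resampling $X_1$ from any single Gaussian working model. This can be polynomially worse than the midrange. Let $d=3$, $s>1$ and $\tau=1$, and let $\cB$ consist of the vertices of an equilateral triangle of circumradius one. Then $\Delta^2=3/4$, so the midrange agent has exponent $4/7$. Every $\bar b$ is at distance at least one from some vertex, so every agent in (c) has worst-case exponent at most $1/2$.
\end{remark}

\subsection{An agent outside the admissible class}

The loss in the exponent disappears if the agent may use $X_1$ itself. The following agent is a version of the shift interventions used in causal inference \cite{Diaz}.

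\begin{proposition}\label{prop:shift}
Suppose that Assumptions~\ref{as:reg}--\ref{as:cov} hold, and let $\tX=X_1+\sqrt3\,\xi$ with $\xi$ as in \eqref{eq:mid}. Then $r_n(\tX,b)\asymp n^{-\gamma_1}$ for every fixed $b$ and $\tau$.
\end{proposition}

This agent needs no knowledge of $b$. It gives importance zero to all of $\cF_0$, and importance one to a linear effect of unit slope at every correlation. The constants in Proposition~\ref{prop:shift} do depend on $b$ and $\tau$.

\section{FDR Control in High Dimensions}\label{sec:fdr}

We now consider all coordinates of $X\in\bR^p$. Let $\psi_j$ be the importance of the $j$th coordinate for a fixed constant agent $c$. A coordinate is null if $f$ does not depend on it.

\begin{assumption}[Sparse model]\label{as:sparse}
There are $n$ independent observations of $(X,Y)$, where $Y=f(X)+\varepsilon$ and $\varepsilon\sim N(0,1)$ is independent of $X$. (a) The function $f$ is a member of $\cF_q(s,L)$ applied to $q$ unknown coordinates. (b) $X\sim N(0,\Sigma)$, where $\Sigma$ has unit diagonal and smallest eigenvalue at least $\lambda_0$. (c) $2q\le p\le n^r$, and $q,s,L,r,\lambda_0$ are fixed and positive.
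\end{assumption}

Put $\kappa_j=1/(\Sigma^{-1})_{jj}=\mathrm{var}(X_j\mid X_{-j})$, the reciprocal of the variance inflation factor.

\begin{theorem}\label{thm:fdr}
Suppose that Assumption~\ref{as:sparse} holds.
\begin{itemize}
\item[(a)] There is a procedure, using $q,s,L$ but not $\Sigma$, whose FDR is at most $1/n$. For each fixed $\eta>0$, with probability tending to one uniformly over the model, it selects every $j$ with
\[
\psi_j\ge n^{-\min\{\kappa_j,\,s/(s+q)\}+\eta}.
\]
\item[(b)] Suppose that $\kappa_j=\kappa<1$ is fixed and that row $j$ of $\Sigma^{-1}$ has at most $q$ nonzero entries. There are functions $f_n$ in the model with $\psi_j\ge n^{-\kappa-o(1)}$ and the following property. Any procedure whose FDR at $f=0$ is at most $\alpha+o(1)$ makes a discovery under $f_n$ with probability at most $\alpha+o(1)$.
\end{itemize}
\end{theorem}

The two exponents agree when $s/(s+q)\ge\kappa$. The function in (b) is a single smooth neuron. Adding many such neurons gives an example in the asymptotic regime of \cite{WRZ}, with the covariance matrix of their models (S1) and (S2).

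\begin{proposition}\label{prop:ar}
Let $p=n$, $X\sim N(0,(0.6^{|i-j|}))$ and $\varepsilon\sim N(0,1)$, and fix a constant agent. There are smooth functions $f_n$, depending on $3k$ coordinates with $k=\lfloor n^{1/20}\rfloor$, for which $k$ coordinates have $\psi_j\ge n^{-42/85-o(1)}$. Yet the total variation distance between the laws of the sample under $f_n$ and under $f=0$ tends to zero.
\end{proposition}

\begin{remark}
Since $42/85<1/2$, these $k$ coordinates are strong signals in the sense of \cite[Assumption~4]{WRZ}. The example does not contradict the FDR theorem of that paper. It shows that the asymptotic linearity required in its Assumption~1(b) cannot hold under both $f=0$ and $f_n$, whatever learning algorithm is used. Otherwise $\hat\psi_j=\psi_j+O_p(n^{-1/2})$ would distinguish the two laws. The functions $f_n$ contain interactions, unlike the additive functions in (S1) and (S2).
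\end{remark}

\section{Concluding Remarks}

Over H\"older classes with Gaussian covariates, the correlation factor that a constant agent removes from a linear signal reappears as a cap on the detection exponent. No admissible agent avoids this cap without information on the direction of the dependence, and the midrange agent attains the best exponent that such information allows.

Several questions remain. Theorem~\ref{thm:opt} concerns prespecified agents. It does not restrict agents fitted to the covariates, which return to the Model-X approach. We do not know the exact power of $\log n$ for a general compact set $\cB$. Our procedures use the smoothness class and the noise level, and we make no claim about their computational cost. Adaptive and fast versions would be useful, as would boundaries for non-Gaussian covariates.

\appendix

\section{Choice of Scales}\label{app:scale}

Throughout, $n$ is large, $\ell=\lceil\sqrt{\log n}\,\rceil$, and $C,c_1$ are positive constants that may change between occurrences. The standard normal density on $\bR^{d-1}$ is $\phi$. We often use the fact that a fixed Gaussian density varies by a bounded factor over any set of diameter $O(1/\ell)$ lying within distance $O(\ell)$ of the origin.

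We prove Theorems~\ref{thm:const} and~\ref{thm:opt} together. Set $(\iota,\mu)=(0,\rho|c|)$ for the first and $(\iota,\mu)=(1,0)$ for the second. Let $\bar r_n$ denote the rate displayed in Theorem~\ref{thm:const} if $\iota=0$, and $r_n^*(\kappa)$ if $\iota=1$. Write
\[
\gamma=\gamma_\iota,\qquad \beta=2s/\gamma=(4s+d+1-\iota)/2 .
\]
For orthonormal coordinates $w=(u,v)\in\bR\times\bR^{d-2}$, define
\[
\pi(w)=\exp\Big\{-\frac{(u+\mu)^2}{2\kappa}-\frac{|v|^2}2\Big\},\qquad
g(u)=\exp\Big\{-\frac{u^2}2+\frac{\gamma(u+\mu)^2}{2\kappa}\Big\}.
\]
Then
\begin{equation}\label{eq:factor}
\phi(w)\pi(w)^{-\gamma}=Cg(u)e^{-(1-\gamma)|v|^2/2}.
\end{equation}
Choose $t$ from the table below, define $a>0$ by $ne^{-(a+\mu)^2/(2\kappa)}=t\ell^\beta$, and then choose the interval $J$ from the table. Put $I=[-a-2\mu,a]$, so that $n\pi(w)\ge t\ell^\beta$ implies $u\in I$.

\begin{center}
\begin{tabular}{llll}
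\toprule
Case & Condition & $t$ & $J$\\
\midrule
1 & $\kappa>\gamma$ & $1$ & $[0,1]$\\
2 & $\kappa=\gamma,\ \mu=0$ & $\ell^{(\iota-1)/2}$ & $[a-\lfloor a/2\rfloor,a]$\\
3 & $\kappa=\gamma,\ \mu>0$ & $1$ & $[a-1,a]$\\
4 & $\kappa<\gamma$ & $\ell^{(\iota+1)/2}$ & $[a-1/\ell,a]$\\
\bottomrule
\end{tabular}
\end{center}

\begin{lemma}\label{lem:int}
In all four cases,
\begin{gather}
(t/n)^\gamma\int_Jg\asymp\bar r_n,\qquad t^2\int_J(1+u)^{-\iota}\,du\lesssim1,\label{eq:low}\\
\int_Ig+t^{-1}\Big\{\int_Ig(u)^2(1+|u|)^\iota\,du\Big\}^{1/2}\lesssim\int_Jg.\label{eq:up}
\end{gather}
\end{lemma}

\begin{proof}
We have $a+\mu=\sqrt{2\kappa\log n}+o(1)$, so $a\asymp\ell$. The second bound in \eqref{eq:low} follows directly from the table.

In Case 1, $g$ has Gaussian tails and all the integrals are of order one. In Case 2, $g=1$, all terms in \eqref{eq:up} are of order $\ell$, and $(t/n)^\gamma\ell=n^{-\gamma}\ell^{1-\gamma(1-\iota)/2}$. In Case 3, $\iota=0$ and $g(u)=Ce^{\mu u}$, so all terms in \eqref{eq:up} are of order $e^{\mu a}$.

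In Case 4, $\log g$ is a strictly convex quadratic. Comparison with its chord gives $g(u)\le g(a)e^{-c_1\ell(a-u)}$ on $[-\mu,a]$. Also $g(-2\mu-u)\le g(u)$ for $u\ge-\mu$. Hence $\int_Ig^k\lesssim g(a)^k/\ell$ for $k=1,2$, while $\int_Jg\asymp g(a)/\ell$. This proves \eqref{eq:up}. Finally, $t\ell^\beta=\ell^{(4s+d+2)/2}$, and the definition of $a$ gives
\[
(t/n)^\gamma g(a)/\ell=\ell^{-2s-1}e^{-a^2/2}\asymp\ell^{-2s-1}(t\ell^\beta/n)^\kappa e^{\mu a}\asymp\bar r_n.\qedhere
\]
\end{proof}

Both the lower and the upper bounds use cells whose size depends on the local density, as in local minimax density testing \cite{BW}. For $y\gtrsim t\ell^\beta$, let
\[
h(y)=\ell^{-1}\big/\big\lceil\{y/(t\ell^\beta)\}^{1/\beta}\big\rceil\asymp(t/y)^{1/\beta}.
\]
A cube of side $1/\ell$ splits exactly into cubes of side $h=h(y)$. With $N=yh^d\asymp th^{d-\beta}$, we have
\begin{equation}\label{eq:h}
h^{2s}\asymp(t/y)^\gamma,\qquad h^{4s}N^2\asymp t^2h^{d-1+\iota},\qquad N\gtrsim h^{-(4s-d)/2}.
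\end{equation}
The last bound uses $t\ge\ell^{(\iota-1)/2}\ge h^{(1-\iota)/2}$. Since $4s>d$, it implies $N\gtrsim1$ and $e^{-c_1N}\lesssim h^{2s}$.

\section{Lower Bounds}\label{app:low}

We use mixtures of bumps with random signs \cite{Ingster}. Fix a smooth function $\vartheta:\bR\to[0,1]$ supported in $(0,1)$ and equal to one on $[1/4,3/4]$. For a cube $B\subset\bR^d$ with lower corner $z_B$ and side $h\le1$, put
\[
f_B(z)=\theta h^s\prod_{i=1}^d\vartheta\{(z-z_B)_i/h\},
\]
where $\theta\in(0,1)$ is a small constant. For a locally finite family of disjoint cubes and any signs $\sigma_B$, the sum $f_\sigma=\sum_B\sigma_Bf_B$ belongs to $\cF_d(s,C\theta)$. Indeed, each bump does, and a comparison of two points involves at most two bumps. For small $\theta$ we thus have $f_\sigma\in\cF$, even after a fixed invertible affine change of coordinates.

\subsection{Lower bounds in Theorems~\ref{thm:const} and~\ref{thm:opt}}

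\Step{Step 1 (Coordinates).}
For Theorem~\ref{thm:const}, replace $x_1$ by $x=\pm(x_1-c)$ and take $u=\pm b^\T w/\rho$. Choose the signs so that the new first covariate has conditional law $N(|c|+\rho u,\kappa)$. The agent becomes $0$.

For Theorem~\ref{thm:opt}(a), choose $b_\pm=b_0\pm\Delta e\in\cB$ with $|e|=1$. Take $x=x_1-b_0^\T w$ and $u=e^\T w$, and transform the agent in the same way. It remains admissible. Under $b_\pm$, the new first covariate has conditional law $N(\pm\Delta u,\tau^2)$. We work first under $b_+$.

We keep the symbols $X_1$ and $\tX$ for the transformed variables, and write $P$ and $p$ for the transformed covariate law and density. In both cases, completing the square gives $p(0,w)=C\pi(w)$.

Let $\Omega=J\times[0,1]^{d-2}$. On $\Omega$, the conditional mean $M(w)$ of $X_1$ satisfies $0\le M(w)\lesssim\ell$ and $1+M(w)\asymp1+u$. This includes the case $\Delta=0$, in which $J=[0,1]$. Since $p(x,w)/p(0,w)=\exp[\{2xM(w)-x^2\}/(2\tau^2)]$, we obtain, for $w\in\Omega$,
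\begin{equation}\label{eq:half}
\sup_{x\le1/\ell}p(x,w)\lesssim\pi(w),\qquad
\int_{-\infty}^{1/\ell}p(x,w)\,dx\lesssim\frac{\pi(w)}{1+u},\qquad
\P(X_1\ge1\mid W=w)\gtrsim1.
\end{equation}

\Step{Step 2 (The alternatives).}
Divide $\Omega$ into cubes $D$ of side $1/\ell$ with centers $w_D$. Since $n\pi(w_D)\gtrsim t\ell^\beta$, we may divide each $D$ further into cubes $S$ of side $h=h\{n\pi(w_D)\}$. If $\iota=0$, place over each $S$ the single cube $(-h/2,h/2)\times S$. If $\iota=1$, fix an offset $o\in\{0,1/2\}$ and place over each $S$ the cubes
\[
\big((i+o)h,(i+o+1)h\big)\times S,\qquad i=-1,-2,\ldots .
\]
Let $f_\sigma$ be the associated sum of bumps, with independent uniform signs.

\Step{Step 3 (Indistinguishability).}
Fix $S\subset D$, let $u_D$ be the first coordinate of $w_D$, and put $N=n\pi(w_D)h^d$ and $K=\{h(1+u_D)\}^{-\iota}$. By \eqref{eq:half}, the cubes $B$ over $S$ satisfy $\max_BnP(B)\lesssim N$ and $\sum_BnP(B)\lesssim NK$. By $N\gtrsim1$ and \eqref{eq:h},
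\[
\sum_{B\text{ over }S}\big[nEf_B(X)^4+\{nEf_B(X)^2\}^2\big]
\lesssim\theta^4h^{4s}N^2K\asymp\theta^4t^2h^{d-1}(1+u_D)^{-\iota}.
\]
The volume of $S$ is $h^{d-1}$. By \eqref{eq:low}, the sum over all $S$ is therefore $O(\theta^4)$. For small $\theta$, Lemma~\ref{lem:chi} shows that the mixture and the law under $f=0$ are at total variation distance less than $1-\epsilon$. Hence the detection boundary is at least $\inf_\sigma\psi(f_\sigma)$.

\Step{Step 4 (Separation).}
The function $f_\sigma$ vanishes if $x\ge1$ or $w\notin\Omega$. Since $\tX$ and $X_1$ are independent given $W$, \eqref{eq:half} gives
\[
\psi(f_\sigma)\ge E\{f_\sigma(\tX,W)^2\,\mathbb I(X_1\ge1)\}\gtrsim Ef_\sigma(\tX,W)^2.
\]
The right side does not depend on $\sigma$. Let $H(w)=\theta^2h^{2s}$ when $w$ lies in the concentric cube of side $h/2$ inside some $S$, and $H(w)=0$ otherwise. By \eqref{eq:h}, \eqref{eq:factor} and \eqref{eq:low},
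\[
EH(W)\asymp(t/n)^\gamma\int_\Omega\phi\,\pi^{-\gamma}\asymp\bar r_n.
\]
If $\iota=0$, then $f_\sigma(0,w)^2\ge H(w)$. This proves the lower bound in Theorem~\ref{thm:const}.

If $\iota=1$, then for every $x\le0$ and every $w$, at least one of the two offsets gives $f_\sigma(x,w)^2\ge H(w)$. The reflections $f_\sigma(-x,w)$ cover $x\ge0$, and all the preceding arguments apply to them under $b_-$. We now have four families whose squares sum to at least $H(w)$ at every point $(x,w)$. The law of $(\tX,W)$ is the same under $b_+$ and $b_-$. For any agent, one of the four families therefore has $Ef_\sigma(\tX,W)^2\ge EH(W)/4$. No constant depends on the agent, so Theorem~\ref{thm:opt}(a) follows.

For part (c), take $b_0=\bar b$ and $b_+=b$ in Step 1, so that $\Delta=|b-\bar b|$ and the agent becomes $\zeta$. The reflection $(x,u)\mapsto(-x,-u)$ preserves the covariate law, so we may assume $\P(\zeta\le0)\ge1/2$. Since $\zeta$ is independent of $W$, one of the two unreflected families has $Ef_\sigma(\zeta,W)^2\ge EH(W)/4$. \qed

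\subsection{Lower bound in Proposition~\ref{prop:shift}}

Tile $[0,1]^d$ by cubes of side $h\asymp n^{-2/(4s+d)}$. The exponent in Lemma~\ref{lem:chi} is at most $C\theta^4(nh^{4s}+n^2h^{4s+d})$, which is $O(\theta^4)$ because $4s>d$. A shift by more than one moves every point of $[0,1]^d$ out of that cube. Thus $\psi(f_\sigma)\ge\P(\sqrt3|\xi|>1)Ef_\sigma(X)^2\gtrsim h^{2s}\asymp n^{-\gamma_1}$. \qed

\section{Upper Bounds}\label{app:up}

\subsection{Proof of Proposition~\ref{prop:test}}

The matrices $A_k$ can be chosen measurably among those with rational entries. Condition on all covariates and agents. The vectors $A_kY^{(k)}$ are then independent. Their means $\nu_k$ and covariance matrices $S_k$ satisfy $|\nu_k-\delta_f|^2\le\hat r$ and $\|S_k\|_F\le\hat r$. The statistic $\hat\psi$ has mean $\nu_1^\T\nu_2$ and variance $\nu_1^\T S_2\nu_1+\nu_2^\T S_1\nu_2+\mathrm{tr}(S_1S_2)$. Hence, conditionally,
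\begin{equation}\label{eq:mse}
E(\hat\psi-|\delta_f|^2)^2\le(2|\delta_f|\hat r^{1/2}+\hat r)^2+2\hat r(|\delta_f|+\hat r^{1/2})^2+\hat r^2 .
\end{equation}
On $\cF_0$ we have $\delta_f=0$, and the right side is $4\hat r^2$. Markov's inequality gives the level.

For the power, consider $A=A'-A''$, where $A'$ predicts at the covariates of $\cD_3$ and $A''$ at the corresponding agent points. We have $AA^\T\preceq2A'(A')^\T+2A''(A'')^\T$, and the Frobenius norm is monotone on positive semidefinite matrices. It follows that
\[
E\hat r\le2/n+4\cR_n(P)+4\cR_n(Q).
\]
Also, $|\delta_f|^2$ is an average of $n$ independent variables in $[0,4L^2]$ with mean $\psi$. Thus $\P(|\delta_f|^2<\psi/2)\le16L^2/(n\psi)$.

Let $M=144/\alpha$. If $C$ is large, these two bounds show that $|\delta_f|^2\ge M\hat r$ with probability at least $1-\alpha/2$. On that event, acceptance requires $\hat\psi<|\delta_f|^2/2$. By \eqref{eq:mse}, this has conditional probability at most $72/M=\alpha/2$. \qed

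\subsection{Two prediction bounds}

In this subsection the covariate law is $P_b$, and the constants are uniform for $b$ in a bounded set.

\begin{lemma}\label{lem:bulk}
If $Q$ has a density bounded by $C\bar p$, where $\bar p(z)=p_b(z)e^{C|z|}$, then $\cR_n(Q)\lesssim n^{-\gamma_1}$.
\end{lemma}

\begin{proof}
Use \eqref{eq:h} with $\iota=t=1$. Tile $\bR^d$ by cubes of side $1/\ell$, and keep those contained in $\{np_b\ge\ell^\beta\}$. Split a kept cube with center $z$ into cubes of side $h\{np_b(z)\}$. Apply Lemma~\ref{lem:poly} to these small cubes, with $C_k=B_k$ and $Q_k=C\bar p(z_k)h_k^d$. Here $Q_k\ge1/n$ for large $C$, because $N\gtrsim1$. By \eqref{eq:h}, the last two terms in \eqref{eq:poly} are at most a constant times
\[
n^{-\gamma_1}\Big\{\int\bar p\,p_b^{-\gamma_1}+\Big(\int\bar p^{\,2}p_b^{-2\gamma_1}\Big)^{1/2}\Big\}.
\]
Both integrals are finite since $\gamma_1<1$. The uncovered set lies in $\{np_b\le C\ell^\beta\}$. For $\gamma_1<\gamma'<1$, its mass is at most $C(\ell^\beta/n)^{\gamma'}\int\bar p\,p_b^{-\gamma'}\lesssim n^{-\gamma_1}$.
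\end{proof}

\begin{lemma}\label{lem:graph}
Let $Q$ be the law of $(\tX,W)$, where $\tX=m(W)+\iota\xi/(1+|W|)$ and $m$ is a fixed Lipschitz function. Suppose that
\[
p_b\{m(w),w\}\gtrsim\Pi(w):=\exp(-\|w-w_0\|^2/2)
\]
for a point $w_0$ with $|w_0|\lesssim1$ and a norm with $\|\cdot\|\asymp|\cdot|$. Put $\cK=\{n\Pi\ge t\ell^\beta\}$. Then
\begin{equation}\label{eq:graph}
\cR_n(Q)\lesssim(t/n)^\gamma\Big[\int_{\cK}\phi\,\Pi^{-\gamma}+t^{-1}\Big\{\int_{\cK}\phi^2\,\Pi^{-2\gamma}(1+|w|)^\iota\Big\}^{1/2}\Big].
\end{equation}
\end{lemma}

\begin{proof}
The set $\cK$ is a norm ball with center $w_0$ and radius of order $\ell$.

\Step{Step 1 (Cells with data).}
Tile $\bR^{d-1}$ by half-open cubes of side $1/\ell$, and keep the cubes $D\subset\cK$. On each kept cube, $\phi$, $\Pi$ and $1+|w|$ vary by bounded factors. Split $D$, with center $w_D$, into subcubes of side $h_D=h\{n\Pi(w_D)\}$.

Over a subcube, the agent stays in an interval of length at most $C\{h_D+\iota/(1+|w_D|)\}$. Since $h_D(1+|w_D|)\lesssim1$, this range is covered by at most $C\{h_D(1+|w_D|)\}^{-\iota}$ disjoint $d$-dimensional cubes of side $h_D$. These are our cubes $B_k$.

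On them, $|x_1-m(w)|\lesssim1/(1+|w|)$, while the gradient of $\log p_b$ is $O(1+|w|)$ in this range. Hence $p_b\gtrsim\Pi(w_D)$ there, and $p_b$ varies by a bounded factor on each cube. In the notation of Lemma~\ref{lem:poly}, $N_k\gtrsim N_D:=n\Pi(w_D)h_D^d$. Each cube over $D$ has $Q$-mass at most $CQ_D$, where
\[
Q_D=\phi(w_D)h_D^{d-1+\iota}(1+|w_D|)^\iota .
\]
The hypothesis implies $\Pi\lesssim\phi$, so $nQ_D\gtrsim N_D\gtrsim1$.

\Step{Step 2 (Extrapolation).}
Let $w$ lie in no kept cube. Then $\|w-w_0\|$ is at least the radius of $\cK$ minus $C/\ell$, so
\[
w=w'+y\ell^{-2}(w'-w_0)\quad\text{for some }w'\in\partial\cK\text{ and }y\ge-C.
\]
Moving inward from $w'$ by $C/\ell$ reaches a kept cube $D$. Assign $w$ to this cube. For such a cube, $|w_D|\asymp\ell$ and $n\Pi(w_D)\asymp t\ell^\beta$. Thus $h_D\asymp1/\ell$ and $Q_D\asymp\phi(w_D)\ell^{-(d-1)}$.

Because $\langle w',w'-w_0\rangle\asymp\ell^2$, we have $\phi(w)\lesssim\phi(w_D)e^{-c_1y}$. Moreover, $w$ is within $C(1+|y|)/\ell$ of $w_D$, and every agent point over $w$ is within $C(1+|y|)/\ell$ of every cube over $D$. Attach all points over the $w$ assigned to $D$ to one cube over $D$. Grouping them by $j=\lfloor y\rfloor$, we see that they add at most
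\[
C\sum_{j\ge-C}(1+|j|)^{4s}\,\{(1+|j|)/\ell\}^{d-1}\phi(w_D)e^{-c_1j}\lesssim Q_D
\]
to the weighted mass in Lemma~\ref{lem:poly}. That lemma now applies with $Q(C_0)=0$ and with $Q_k=CQ_D$ for every cube over $D$.

\Step{Step 3 (Summation).}
The sum of $Q_k$ over the cubes above $D$ is $O\{\ell^{-(d-1)}\phi(w_D)\}$. By \eqref{eq:h}, $e^{-c_1N_k}\lesssim h_D^{2s}$ and
\[
Q_D/N_D^2\asymp t^{-2}\phi(w_D)(1+|w_D|)^\iota h_D^{4s}.
\]
Therefore \eqref{eq:poly} gives
\[
\cR_n(Q)\lesssim\sum_D\ell^{-(d-1)}\phi(w_D)h_D^{2s}
+t^{-1}\Big\{\sum_D\ell^{-(d-1)}\phi(w_D)^2(1+|w_D|)^\iota h_D^{4s}\Big\}^{1/2}.
\]
Substitute $h_D^{2s}\asymp[t/\{n\Pi(w_D)\}]^\gamma$ and compare the sums with integrals over $\cK$.
\end{proof}

\subsection{Upper bounds in Theorems~\ref{thm:const} and~\ref{thm:opt} and Proposition~\ref{prop:shift}}

Apply Proposition~\ref{prop:test} with $\alpha=\epsilon/2$. Lemma~\ref{lem:bulk} gives $n^{-1}+\cR_n(P_b)\lesssim n^{-\gamma_1}$, which is at most of the order of each claimed rate. It remains to bound $\cR_n(Q)$.

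For the shift agent, the density of $Q$ at $z=(x_1,w)$ is $Ep_b(x_1-\sqrt3\xi,w)\le Cp_b(z)e^{C|z|}$. Lemma~\ref{lem:bulk} completes the proof of Proposition~\ref{prop:shift}.

For a constant agent, $p_b(c,w)=C\pi(w)$, as in Appendix~\ref{app:low}. Apply Lemma~\ref{lem:graph} with $\iota=0$, $m=c$ and $\Pi=\pi$. Since $\cK\subset\{u\in I\}$, we can integrate out $v$ using \eqref{eq:factor}. Lemma~\ref{lem:int} then bounds \eqref{eq:graph} by $C\bar r_n$. This completes the proof of Theorem~\ref{thm:const}.

For the midrange agent, $m$ is Lipschitz, and for every $b\in\cB$,
\begin{equation}\label{eq:width}
|m(w)-b^\T w|\le\tfrac12\max_{b',b''\in\cB}(b'-b'')^\T w\le\Delta|w|.
\end{equation}
Since $1+\Delta^2/\tau^2=1/\kappa$, Lemma~\ref{lem:graph} applies with $\iota=1$ and $\Pi(w)=e^{-|w|^2/(2\kappa)}$. Then $\cK=\{|w|\le a\}$ and $\phi\,\Pi^{-\gamma}=Cg(|w|)$. If $\kappa>\gamma_1$, the integrals in \eqref{eq:graph} are bounded. Otherwise, polar coordinates reduce them to those in \eqref{eq:up}, with a Jacobian of order at most $\ell^{d-2}$. This proves the general bound in Theorem~\ref{thm:opt}(b), and the sharp one for $\kappa>\gamma_1$.

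In the two remaining cases there is a set $\mathcal E$ of boundedly many unit vectors such that
\[
|m(w)-b^\T w|\le\Delta\max_{e\in\mathcal E}|e^\T w|.
\]
For a polytope, \eqref{eq:width} allows us to take the directions of the differences of its vertices. For a hull symmetric about $b_0$, we have $m(w)=b_0^\T w$ and $|b-b_0|\le\Delta$, so one vector parallel to $b-b_0$ suffices.

Let $\pi_e$ be the function $\pi$ with $u=e^\T w$, and take $\Pi=\min_{e\in\mathcal E}\pi_e$. A maximum of norms is a norm, so Lemma~\ref{lem:graph} applies. We have $\cK\subset\{e^\T w\in I\}$ for each $e$, and $\Pi^{-k\gamma}\le\sum_e\pi_e^{-k\gamma}$ for $k=1,2$. Now \eqref{eq:factor}, the inequality $1+|w|\le(1+|u|)(1+|v|)$ and Lemma~\ref{lem:int} give $\cR_n(Q)\lesssim r_n^*(\kappa)$. \qed

\section{Proofs for Section~\ref{sec:fdr}}

\subsection{Proof of Theorem~\ref{thm:fdr}(a)}

We combine a multiresolution residual check, in the spirit of \cite{DK}, with negative moments of the covariate density, as in \cite{Zamo}.

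\Step{Step 1 (The procedure).}
For each set $S$ of $2q$ coordinates, consider all dyadic cubes $B\subset[-n,n]^S$ with side in $[1/(2n),1]$. Let $U_B$ be the vector of monomials of degree less than $s$ in $(x_S-z_B)/h_B$, where $z_B$ is the center and $h_B$ the side. Its entries are bounded by one on $B$. The total number $M$ of pairs of a cube and a monomial satisfies $\log M\lesssim\log n$. Let $n_B$ be the number of observations with $X_S\in B$.

Accept a function $f'$ of the form in Assumption~\ref{as:sparse}(a) if, for every $B$,
\[
\Big\|\sum\{Y-f'(X)\}U_B(X_S)\Big\|_\infty\le\{2n_B\log(2nM)\}^{1/2},
\]
where the sum runs over these $n_B$ observations. Select $j$ if every accepted function depends on coordinate $j$. By a Gaussian tail bound and a union bound, the true $f$ is accepted with probability at least $1-1/n$. In that event no null coordinate is selected, so the FDR is at most $1/n$.

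\Step{Step 2 (A pointwise bound).}
Let $\phi_S$ be the density of $X_S$ and $N_B=nh_B^{2q}\sup_B\phi_S$. Call $B$ \emph{regular} if $h_B\le1/\ell$ and $N_B\ge\log^2n$. Regular cubes lie within $O(\ell)$ of the origin, so $\phi_S$ varies on each by a bounded factor. The Bernstein bound in the proof of Lemma~\ref{lem:poly} and a union bound show that, with probability tending to one, all regular cubes satisfy
\[
c_1N_BI\preceq\sum U_B(X_S)U_B(X_S)^\T\preceq CN_BI .
\]
Work on this event, and assume that $f$ is accepted.

Suppose that $\psi_j>0$ and $j$ is not selected. Then some accepted $f'$ ignores coordinate $j$. The difference $F=f-f'$ is a function of $2q$ coordinates $S\ni j$ and belongs to $\cF_{2q}(s,2L)$. Subtract the two residual checks, replace $F$ by its Taylor polynomial at $z_B$, and invert the Gram matrix. For every regular cube in $\bR^S$, this gives
\[
\sup_B|F|\lesssim h_B^s+(\log n/N_B)^{1/2}.
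\]

Fix $z\in\bR^S$ and put $y=n\phi_S(z)/\log^2n$. If $y\ge\ell^{2s+2q}$, take the largest dyadic cube containing $z$ whose side is at most $y^{-1/(2s+2q)}$. For large $n$ it belongs to our collection and is regular, with $N_B\gtrsim y^{s/(s+q)}\log^2n$. Hence $F(z)^2\lesssim y^{-s/(s+q)}$. For smaller $y$, use $F(z)^2\le4L^2$. In both cases,
\[
F(z)^2\lesssim\ell^{2s+2q+4}\{n\phi_S(z)\}^{-\lambda}\qquad\text{for }0\le\lambda\le s/(s+q).
\]

\Step{Step 3 (Integration).}
Take $\lambda=[\min\{\kappa_j,s/(s+q)\}-\eta/2]_+$, and let $X^j$ be $X$ with coordinate $j$ replaced by $c$. Since $\lambda\le s/(s+q)<1$, we have $E\phi_S(X_S)^{-\lambda}\lesssim1$.

After whitening $X_{S\setminus j}$, we have $\phi_S(X_S^j)\asymp\pi(W)$ for a standard normal vector $W$. The parameters of $\pi$ are $\kappa=\mathrm{var}(X_j\mid X_{S\setminus j})\ge\kappa_j\ge\lambda_0$ and $\mu\le|c|$. Either $\lambda=0$ or $\lambda/\kappa\le1-\eta/2$, so $E\phi_S(X_S^j)^{-\lambda}\lesssim1$ uniformly as well.

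Since $f'$ ignores coordinate $j$, integrating over a fresh $X$ gives
\[
\psi_j=E\{F(X)-F(X^j)\}^2\lesssim\ell^{2s+2q+4}n^{-\lambda}.
\]
For large $n$ this is below the stated threshold. \qed

\subsection{Proofs of Theorem~\ref{thm:fdr}(b) and Proposition~\ref{prop:ar}}

Put $\rho=\sqrt{1-\kappa}$, $U_j=E(X_j\mid X_{-j})/\rho$ and $V_j=(U_j-\rho X_j)/\sqrt\kappa$. Both $U_j$ and $V_j$ are standard normal. The linear form $V_j$ involves only the coordinates in the support of row $j$ of $\Sigma^{-1}$, and its coefficient vector has norm at most $\lambda_0^{-1/2}$. Replacing $X_j$ by $c$ turns it into $\tilde V_j=(U_j-\rho c)/\sqrt\kappa$.

Let $\chi:\bR\to[0,1]$ be smooth, zero on $(-\infty,0]$ and one on $[1,\infty)$. Define $f_n(X)=\theta\chi(V_j-a_n)$ with $a_n=\sqrt{2\log n}$. For small fixed $\theta>0$, this function belongs to the model. Write $\bar\Phi$ for the normal tail function. The samples under $f_n$ and under $f=0$ can be coupled to agree unless some observation has $V_j>a_n$. Their total variation distance is thus at most $n\bar\Phi(a_n)\to0$. On the other hand,
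\[
\psi_j\ge\theta^2\,\P(\tilde V_j\ge a_n+1,\ V_j\le a_n)
\ge\theta^2\big[\bar\Phi\{\sqrt\kappa(a_n+1)+|c|\}-\bar\Phi(a_n)\big]=e^{-\{\kappa+o(1)\}a_n^2/2}.
\]
Under $f=0$, the FDR equals the probability of making any discovery. Theorem~\ref{thm:fdr}(b) follows.

For the autoregressive covariance, $\Sigma^{-1}$ is tridiagonal, and $\kappa_j=(1-0.36)/(1+0.36)=8/17$ for $1<j<p$. Take
\[
f_n(X)=\theta\sum_{j\in\{2,5,\ldots,3k-1\}}\chi(V_j-a_n),\qquad a_n=\sqrt{2\log(nk)}.
\]
The summands involve disjoint triples of coordinates. The preceding bound therefore gives $\psi_j\ge(nk)^{-8/17-o(1)}=n^{-42/85-o(1)}$ for each of the $k$ indices. The total variation distance is at most $nk\bar\Phi(a_n)\to0$. \qed

\section{Basic Lemmas}

\begin{lemma}\label{lem:chi}
Let $(f_k)$ be a countable family of functions with disjoint supports and $|f_k|\le1$. Consider $n$ observations of $(X,Y)$ with $Y=f_\sigma(X)+\varepsilon$, where $\varepsilon\sim N(0,1)$ and $f_\sigma=\sum_k\sigma_kf_k$ has independent uniform signs. The $\chi^2$ divergence of this mixture from the law under $f=0$ satisfies
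\[
1+\chi^2\le\exp\Big(\sum_k\big[nEf_k(X)^4+\{nEf_k(X)^2\}^2\big]\Big).
\]
\end{lemma}

\begin{proof}
With $\sigma'$ an independent copy of $\sigma$, we have $1+\chi^2=E_{\sigma,\sigma'}\{E_Xe^{f_\sigma(X)f_{\sigma'}(X)}\}^n$. Since the supports are disjoint,
\[
E_Xe^{f_\sigma f_{\sigma'}}=1+\sum_kE(\cosh f_k^2-1)+\sum_k\sigma_k\sigma_k'E\sinh f_k^2 .
\]
Use $1+x\le e^x$ and average over the signs. The result follows from $\cosh x\le e^{x^2/2}$, together with $\cosh y-1\le y^2$ and $\sinh y\le\sqrt2\,y$ for $y\in[0,1]$.
\end{proof}

\begin{lemma}\label{lem:poly}
Let the covariates have density $p$. Let $B_1,\ldots,B_K$ be disjoint cubes with centers $z_k$ and sides $h_k\le1$, such that $0<\sup_{B_k}p\lesssim\inf_{B_k}p$. Put $N_k=nh_k^d\inf_{B_k}p$. Let $C_0,C_1,\ldots,C_K$ be a measurable partition of $\bR^d$, and let
\[
Q_k\ge\max\Big\{n^{-1},\ \int_{C_k}(1+|z-z_k|/h_k)^{4s}\,dQ(z)\Big\},\qquad k\ge1.
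\]
Then
\begin{equation}\label{eq:poly}
\cR_n(Q)\lesssim Q(C_0)+\sum_{k\ge1}Q_k(h_k^{2s}+e^{-c_1N_k})+\Big(\sum_{k\ge1}Q_k^2/N_k^2\Big)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $U_k(z)$ be the vector of monomials of degree less than $s$ in $(z-z_k)/h_k$. Let $G_k$ be the sum of $U_kU_k^\T$ over the points of $\mathbf X$ in $B_k$. All eigenvalues of $EG_k$ are of order $N_k$. By Bernstein's inequality applied to each entry, the event $c_1N_kI\preceq G_k\preceq CN_kI$ has probability at least $1-Ce^{-c_1N_k}$. On this event, $B_k$ contains $O(N_k)$ points.

When the event holds, predict on $C_k$ by the least squares polynomial fitted on $B_k$. Otherwise, and on $C_0$, predict zero, which has squared error at most $L^2$. Let $A$ be the matrix of prediction weights at $\mathbf Z$, divided by $\sqrt n$.

Put $\omega_k(z)=(1+|z-z_k|/h_k)^s$. The least squares weights at $z\in C_k$ have absolute sum $O\{\omega_k(z)\}$ and sum of squares $U_k(z)^\T G_k^{-1}U_k(z)\lesssim\omega_k(z)^2/N_k$. They reproduce the Taylor polynomial of $f$ at $z_k$. The bias at $z$ is therefore $O\{h_k^s\omega_k(z)\}$, uniformly over $\cF$. Since $\mathbf X$ and $\mathbf Z$ are independent, this yields the first two terms of \eqref{eq:poly}.

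The cubes are disjoint, so $AA^\T$ is block diagonal, with one block for each $C_k$. The Frobenius norm of block $k$ is at most its trace, which is at most
\[
\frac{C}{nN_k}\sum_{i:\,Z_i\in C_k}\omega_k(Z_i)^2 .
\]
This variable has second moment at most $CN_k^{-2}(Q_k^2+Q_k/n)\lesssim Q_k^2/N_k^2$. Summing over $k$ and applying Jensen's inequality gives the last term.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AK} Armstrong T~B, Koles\'ar M. Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. Econometrica, 2021, 89: 1141-1177

\bibitem{BW} Balakrishnan S, Wasserman L. Hypothesis testing for densities and high-dimensional multinomials: sharp local minimax rates. Ann Statist, 2019, 47: 1893-1927

\bibitem{Candes} Cand\`es E, Fan Y, Janson L, et~al. Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. J R Stat Soc Ser B Stat Methodol, 2018, 80: 551-577

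\bibitem{ChenGao} Chen X, Gao W~Y. Thin sets are not equally thin: minimax learning of submanifold integrals. arXiv:2507.12673, 2025

\bibitem{DK} Davies P~L, Kovac A. Local extremes, runs, strings and multiresolution. Ann Statist, 2001, 29: 1-65

\bibitem{Diaz} D\'iaz Mu\~noz I, van der Laan M. Population intervention causal effects based on stochastic interventions. Biometrics, 2012, 68: 541-549

\bibitem{Donoho} Donoho D~L. Statistical estimation and optimal recovery. Ann Statist, 1994, 22: 238-270

\bibitem{Dorn} Dorn J. How much weak overlap can doubly robust t-statistics handle? arXiv:2504.13273, 2025

\bibitem{Hooker} Hooker G, Mentch L, Zhou S. Unrestricted permutation forces extrapolation: variable importance requires at least one more model, or there is no free variable importance. Stat Comput, 2021, 31: 82

\bibitem{HouXia} Hou Z, Xia D. Nonparametric goodness-of-fit testing under covariate shift. arXiv:2608.04860, 2026

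\bibitem{Ingster} Ingster Y~I, Suslina I~A. Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer New York, 2003

\bibitem{KhanTamer} Khan S, Tamer E. Irregular identification, support conditions, and inverse weight estimation. Econometrica, 2010, 78: 2021-2042

\bibitem{Kpotufe} Kpotufe S, Martinet G. Marginal singularity and the benefits of labels in covariate-shift. Ann Statist, 2021, 49: 3299-3323

\bibitem{Lei} Lei J, G'Sell M, Rinaldo A, et~al. Distribution-free predictive inference for regression. J Amer Statist Assoc, 2018, 113: 1094-1111

\bibitem{Lundborg} Lundborg A~R, Kim I, Shah R~D, et~al. The projected covariance measure for assumption-lean variable significance testing. Ann Statist, 2024, 52: 2851-2878

\bibitem{Mou} Mou W, Ding P, Wainwright M~J, et~al. Kernel-based off-policy estimation without overlap: instance optimality beyond semiparametric efficiency. arXiv:2301.06240, 2023

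\bibitem{VW} Verdinelli I, Wasserman L. Decorrelated variable importance. J Mach Learn Res, 2024, 25: Paper No.~7

\bibitem{WRZ} Wen M, Ren H, Zou C. Controlling the false discovery rate via model-agnostic importance measures. arXiv:2610.21360, 2026

\bibitem{Williamson} Williamson B~D, Gilbert P~B, Simon N~R, et~al. A general framework for inference on algorithm-agnostic variable importance. J Amer Statist Assoc, 2023, 118: 1645-1658

\bibitem{Zamo} Zamolodtchikov P. A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897, 2026

\end{thebibliography}
\end{document}
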